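# The Price of Memory in Single-Agent Policy Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Levin tree search finds a solution of depth $d$ and policy probability $\pi$ within $d/\pi$ expansions, but its memory grows with the search. We show how much of this guarantee survives with less memory, in trees where states are obtained only by simulating forward from the root or from a stored state. With one stored state and a constant number of real variables, $e\,d/\pi$ expansions suffice, and randomization lowers the leading coefficient to $1.544\ldots$ in expectation. Both coefficients are optimal among algorithms that store $o(t/\log t)$ states by time $t$. For a fixed number of actions, $O(t/\log t)$ states recover the coefficient 1. We then identify a cost function that governs search with $k$ stored states, up to factors polynomial in $k$. It shows that matching the sharper slenderness bound $c$ within a constant factor takes $\Theta(\log c)$ states, and that for fixed $k$ the worst-case time is $\Theta(c^{1+1/k})$. Finally, suppose that there are two actions, that a bound $c\ge d/\pi$ is known, and that only $M$ memory values can be carried between trajectories. The optimal worst-case expected time is then $\Theta(c\log(2+c/(M\log c)))$.

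## 1 Introduction

Orseau et al. [2018] proposed two ways to search a tree with a policy. LevinTS enumerates nodes and reaches a solution $n$ within $d(n)/\pi(n)$ expansions, using memory linear in that number. LubyTS samples trajectories from the root and needs very little memory, but its bound has an extra logarithmic factor. The authors suggested iterative deepening [Korf, 1985] as a way to reduce the memory of LevinTS. Later, Orseau et al. [2024] replaced $d/\pi$ by the smaller *slenderness* cost, which is the sum of $1/\pi$ along the path.

In this paper we ask how far these guarantees can be improved when memory is limited. The question matters when a state is a large object, such as a snapshot of an emulator or a proof assistant. Doubling a cost threshold, as in Levin search [Levin, 1973], gives $4d/\pi$ with one stored state. Budgeted tree search [Helmert et al., 2019] handles general cost functions, with a logarithmic overhead and memory linear in the depth. We are not aware of time–memory lower bounds for policy-guided search.

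We prove three tradeoffs.

1. **The coefficient of $d/\pi$.** A new algorithm, SpiralTS, stores one state and has coefficient $e$, or $\kappa=1.544\ldots$ when randomized. Storing $o(t/\log t)$ states by time $t$ allows nothing better. For a fixed number of actions, this threshold has the right order.
2. **The cost function.** With $k$ stored states, the right cost is the area of the best $k$-step staircase above the graph of $1/\pi$ along the path, up to factors polynomial in $k$. One step gives $d/\pi$, and unlimited steps give the slenderness. The improvement of 2024 therefore cannot be obtained with constant memory.
3. **The logarithm of LubyTS.** If at most $(1-\varepsilon)\log_2c$ bits survive between trajectories, then $\Omega_\varepsilon(c\log c)$ expansions are needed for a solution with $d/\pi\le c$. This holds even when the searcher knows $c$ and sees the probabilities. We determine the order of the optimal time for every memory size.

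Several ingredients have earlier sources. The constants $e$ and $\kappa$ arise as limits in searching many rays [Baeza-Yates et al., 1993; Kao et al., 1996]. The closest work is that of Kao et al. [1998], who study rays with several memory areas. Our first lower bound adapts this setting to reusable stored states and growing memory. Our upper bound shows that no tree and no policy has a worse leading coefficient than equally likely rays. It uses the intervals of arithmetic coding, which Vilnis et al. [2023] used for sampling.

Tradeoffs with exponent $1/k$ are familiar for checkpointing along a single path [Griewank, 1992; Matias and Porat, 2003]. The link between registers and Strahler numbers goes back to Ershov [1958]. Luby et al. [1993] proved a logarithmic lower bound for black-box restarts. It does not apply to a searcher that sees the policy and has one solution to find.

## 2 Notation and background

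A node is a finite sequence of actions from a finite set $\mathcal A$, and its depth $d(n)$ is its length. The root has probability 1, and the policy $\pi$ divides the probability of each node among its children. Some non-root nodes are *targets*. The ancestors of $n$ below the root, including $n$ itself, are $n_1,\dots,n_{d(n)}$.

**Registers.** The searcher has free access to the root. It also has *registers*, each of which can hold one node with its state. In one *expansion*, it chooses the root or a held node $n$, chooses an action $a$, and writes the child $na$ into a register, possibly overwriting $n$. It then learns $\pi(\cdot\mid na)$ and whether $na$ is a target. There is no other way to obtain a node.

The search time $N$ counts expansions until the first target, including repetitions. Except in Section 5, memory for other bookkeeping is free, and real arithmetic is exact. In all our lower bounds there are no transpositions and states reveal nothing beyond the above, so state cuts would not help.

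**Intervals.** Give the root the interval $[0,1)$. Divide the interval of each node among its children, from left to right by nondecreasing probability. Node $n$ receives $I(n)=[l(n),l(n)+\pi(n))$. The leaves of any subtree have disjoint intervals.

The slenderness of $n$, with the root's term omitted, is
$$A_\infty(n):=\sum_{t=1}^{d(n)}\frac1{\pi(n_t)}\le\frac{d(n)}{\pi(n)} .$$
We use a weighted form of its self-counting property [Orseau et al., 2024].

**Lemma 1.** *Let $\mu$ be a finite measure on $[0,1)$. At most $\mu([0,x))$ non-root nodes $n$ satisfy both $I(n)\subseteq[0,x)$ and $\sum_t1/\mu(I(n_t))\le1$. In particular, at most $c$ non-root nodes have $A_\infty\le c$.*

*Proof.* Count each such node as $\int_{I(n)}d\mu/\mu(I(n))$. The counted nodes whose intervals contain a given point lie on one path, so their integrands sum to at most 1. For the last claim, let $\mu$ be $c$ times the Lebesgue measure. ∎

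We also use the following consequence of $\coth z\le1/z+z/3$:
$$\frac1{e^x-1}\le\frac1x-\frac12+\frac x{12}\qquad(x>0).\tag{1}$$
Finally, let $\kappa:=\min_{s>0}(e^s-1)/s^2=1.5441\ldots$, which is attained at $s^*=1.5936\ldots$.

## 3 Spiral tree search: enumeration with one stored state

Iterative deepening raises its threshold between passes. SpiralTS raises it continuously while sweeping the tree from left to right.

Fix $s>0$ and $\theta\in[0,1)$. In *lap* $j=0,1,\dots$, put $z_j:=j+\theta-1$, and call a node *open* if
$$d(n)\le\mu_j(n):=\int_{I(n)}e^{s(z_j+u)}\,du .$$
The open nodes form a finite tree, and the openness of a child can be computed before it is expanded. The lap runs one trajectory from the root to each leaf of this tree.

```
def SpiralTS(s, θ)
  for j := 0, 1, 2, ...
    u := 0
    while u ≠ none
      n := root;  next := none
      while n has an open child whose interval ends after u
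        m := leftmost such child
        if m has an open sibling on its right
          next := l(leftmost such sibling)
        n := expand(m)
        if n is a target: return true
      u := next
```

Let $v$ be the last sibling recorded during a trajectory. With $u=l(v)$, the next trajectory goes to $v$ and then always takes the leftmost open child. Hence the leaves are visited once each, from left to right. The algorithm needs one register, the policy's output at the current node, and a constant number of real variables.

**Theorem 2.** *Let $n$ be any target, with depth $d$ and probability $\pi>0$. SpiralTS$(1,0)$ satisfies*
$$N\le e\,\frac d\pi .$$
*If $\theta$ is uniform in $[0,1)$, then SpiralTS$(s^*,\theta)$ satisfies*
$$\mathbb E[N]\le\kappa\,\frac d\pi+\frac d{10}.$$

*Proof.* Write $l=l(n)$, and define $y$ by $e^{s(y+l)}(e^{s\pi}-1)/s=d$. Then $n$ is open in lap $j$ exactly when $z_j\ge y$. Also $y\ge-1$, because $1\le d\le e^{s(y+1)}$. So the first lap $J$ in which $n$ is open has $U:=z_J-y\in[0,1)$, and $U$ is uniform if $\theta$ is.

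A trajectory to a leaf $\ell$ in lap $j$ costs at most $\mu_j(\ell)$. The leaves visited in lap $J$ before $n$ have disjoint intervals inside $[0,l)$. Including all earlier laps,
$$N\le d+\int_{-\infty}^{z_J+l}e^{s\tau}\,d\tau=d+\frac{e^{sU}d}{e^{s\pi}-1}.$$
For $s=1$, inequality (1) gives $N\le e\,d/\pi+(1-5e/12)d\le e\,d/\pi$.

For $s=s^*$ we have $\mathbb E[e^{sU}]=(e^s-1)/s=\kappa s$. Then (1) gives
$$\mathbb E[N]\le\kappa\frac d\pi+d\left(1-\kappa s\left(\frac12-\frac s{12}\right)\right),$$
and the last factor is less than $1/10$. ∎

These coefficients cannot be improved even with nearly linear memory. The *broom* of height $h$ has two actions. Its policy is uniform down to depth $h$, after which the first action has probability 1. Its nodes of positive probability and depth at least $h$ form $K=2^h$ infinite *chains*, each of probability $1/K$.

**Theorem 3.** *Let $S(t)=o(t/\log t)$. Suppose that an algorithm, which may know $h$, never holds more than $S(t)$ nodes during its first $t$ expansions. Suppose also that, for constants $\rho$ and $C$, it satisfies $\mathbb E[N]\le\rho\,d/\pi+Cd$ on every broom with a single target on a chain. Then $\rho\ge\kappa$. If the algorithm is deterministic, then $\rho\ge e$.*

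*Proof.* Fix $\delta<1$ with $1/\delta$ a power of two, and an integer $P\ge1$. Put
$$\Lambda=P\ln(1+\delta),\quad a=h/\delta,\quad b=ae^\Lambda,\quad t_p=Ka(1+\delta)^p,\quad r=\max\{1,\rho+C/K\}.$$
We take $h$ large, so that $t_0,\dots,t_{P+1}$ are integers.

Run the algorithm without a target. A run with a target agrees with this run until the target is found. Let $N_i(x)$ be the first time that chain $i$ is expanded at depth $\lceil x\rceil$. For $x\in[a,b]$,
$$\mathbb E[N_i(x)]\le rK\lceil x\rceil\le(1+\delta)rKx.\tag{2}$$

Call a chain *clean* if none of its nodes is held at any of the times $t_0,\dots,t_P$. Since $t_P=O(K\log K)$, we have $S(t_P)=o(K)$. Thus, in every run, the number $K'$ of clean chains is at least $K-(P+1)S(t_P)=(1-o(1))K$.

For $0\le p\le P$, let $g_{i,p}$ be the greatest depth reached on chain $i$ by time $t_p$, clipped to $[a,b]$. Put $g_{i,-1}=a$ and $g_{i,P+1}=b$. For $0\le p\le P+1$, call $(i,p)$ *active* if chain $i$ is clean and
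$$\eta_{i,p}:=\ln(g_{i,p}/g_{i,p-1})>0.$$
Sums over $(i,p)$ below are over active pairs. In particular, $\sum\eta_{i,p}=K'\Lambda$.

Phase 0 consists of the first $t_0$ expansions. For $1\le p\le P$, phase $p$ consists of the $t_p-t_{p-1}\le t_p\ln(1+\delta)$ expansions that end at time $t_p$. A clean chain must be entered from its top in each phase. So an active pair with $p\le P$ accounts for at least $g_{i,p}-h\ge(1-\delta)g_{i,p}$ expansions on chain $i$ in phase $p$. Together with $Kb/t_{P+1}\le1$, this gives
$$\sum\frac{g_{i,p}}{t_p}\le\frac{1+\Lambda}{1-\delta}+1\le\frac{\Lambda+2}{1-\delta}.\tag{3}$$
Next, if $(i,p)$ is active and $g_{i,p-1}<x\le g_{i,p}$, then either $p=0$ or $N_i(x)>t_{p-1}$. Hence
$$t_p\le\max\{Ka,(1+\delta)N_i(x)\}.\tag{4}$$

*Deterministic algorithms.* Let $x$ decrease to $g_{i,p-1}$ in (2) and (4). This gives $t_p\le(1+\delta)^2rKg_{i,p-1}$. Since $e^\eta\ge e\eta$, inequality (3) implies
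$$\frac{eK'\Lambda}{(1+\delta)^2rK}\le\frac{\Lambda+2}{1-\delta}.$$
Letting $h\to\infty$, then $P\to\infty$, and then $\delta\to0$ gives $\rho\ge e$.

*Randomized algorithms.* Put $Z=\sum t_p(1/g_{i,p-1}-1/g_{i,p})$. By (4) and (2),
$$\mathbb E[Z]\le\sum_{i=1}^K\int_a^b\frac{Ka+(1+\delta)\mathbb E[N_i(x)]}{x^2}\,dx\le K^2\bigl(1+(1+\delta)^2r\Lambda\bigr).$$
On the other hand, Cauchy–Schwarz and (3) give, in every run,
$$Z\,\frac{\Lambda+2}{1-\delta}\ge\Bigl(\sum\sqrt{e^{\eta_{i,p}}-1}\Bigr)^2\ge\kappa(K'\Lambda)^2.$$
The same limits give $\rho\ge\kappa$. ∎

The counting argument of Orseau et al. [2018] shows that $t/\log t$ is the right threshold.

**Theorem 4.** *For a fixed action set, some deterministic algorithm holds $O(t/\log t)$ nodes during its first $t$ expansions and satisfies $N\le d(n)/\pi(n)$ for every target $n$.*

*Proof.* Visit nodes by increasing $d/\pi$, but hold only the leaves of the visited tree. If the parent of the next node is a leaf, extend it. Otherwise reach the next node from the root in a new register.

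After each visit, the time $t$ equals the sum of the depths of the leaves. If the visited node has cost $c$, this sum is at most $\sum_\ell c\,\pi(\ell)\le c$. With $m$ leaves, the sum is at least $m\log_{|\mathcal A|}m$, by the inequalities of Kraft and Jensen. Hence $m=O(t/\log t)$. ∎

## 4 Staircase tree search: enumeration with $k$ stored states

Consider a chain of length $q$ followed by a binary tree with $q$ equally likely leaves. Every leaf has slenderness $O(q)$. Yet a searcher with one register must repeat the chain for each leaf, and needs $\Omega(q^2)$ expansions. A second register removes the difficulty.

To quantify this in general, write $w_t=1/\pi(n_t)$ and define
$$A_k(n):=\min_{\substack{0=t_0<\dots<t_r=d(n)\\ r\le k}}\ \sum_{i=1}^r(t_i-t_{i-1})\,w_{t_i}.$$
This is the least area of a staircase with at most $k$ steps that lies above the nondecreasing sequence $(w_t)$. We have $A_1=d/\pi$, and $A_k=A_\infty$ once $k\ge d$.

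**Theorem 5.** *For $1\le j\le k$, there is a deterministic algorithm with $k$ registers that satisfies, for every policy and target $n$,*
$$N\le4\left(1+\frac k{k-j+1}\right)A_j(n).$$
*In particular, one can guarantee either $4(k+1)A_k(n)$ or $12A_{\lceil k/2\rceil}(n)$.*

*Proof.* Run rounds with budgets $c=1,2,4,\dots$. In each round put $b=c/(k-j+1)$, and consider only nodes with $A_\infty\le c$. By Lemma 1 there are at most $c$ of them.

Call a block of depths $(t,t']$ on a path *short* if $(t'-t-1)w_{t'}\le b$. Single depths are short, and so are sub-blocks of short blocks. Cutting a path greedily into maximal short blocks therefore uses as few blocks as possible. The *rank* of a node is the index of its block. Its *anchor* is the last node of the previous block, or the root if the rank is 1. Both can be computed before the node is expanded.

The nodes with rank $i$ and anchor $v$ form a tree hanging from $v$. The procedure Explore$(v,i)$ walks from $v$ to each leaf of this tree, using register $i$. If $i<k$, it calls Explore$(x,i+1)$ at each node $x$ that it reaches for the first time, leaving $x$ in register $i$ meanwhile. The round calls Explore$(\text{root},1)$, and so visits every considered node of rank at most $k$.

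A walk to a leaf $\ell$ costs at most $1+b\,\pi(\ell)$. No leaf of rank $i$ is an ancestor of another leaf of rank $i$, so their probabilities sum to at most 1. The round therefore costs at most $c+kb$.

Now suppose that $A_j(n)\le c$, which implies $A_\infty(n)\le c$. A step of length $L$ and height $H$ can be cut into
$$\left\lceil\frac{L}{\lfloor b/H\rfloor+1}\right\rceil<\frac{LH}b+1$$
short blocks. An optimal staircase thus gives fewer than $c/b+j=k+1$ short blocks, and the round reaches $n$. The budgets up to the first such round sum to less than $4A_j(n)$. ∎

The lower bound holds separately for each shape of the sequence $(w_t)$. Let $1=w_0,w_1,\dots,w_d$ be positive integers, each dividing the next. In the corresponding *symmetric tree*, each node at depth $t-1$ divides its probability equally among $w_t/w_{t-1}$ children. The $w_d$ nodes of positive probability at depth $d$ are the *candidates*, and they all have the same costs $A_j$. Rounding to powers of two shows that, given enough actions, every path has these costs within a factor 2 for some symmetric tree.

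**Theorem 6.** *Fix a symmetric tree and $j\ge k$. For every randomized algorithm with $k$ registers, even one that knows the tree, a uniformly random candidate as the only target gives*
$$\mathbb E[N]\ge\frac{j-k+1}{2(j+1)}\,A_j .$$
*In particular, $\mathbb E[N]\ge A_k/(2k+2)$ and $\mathbb E[N]\ge A_{2k}/4$.*

*Proof.* Fix the random bits and run the algorithm without a target. Let $T_m$ be the time at which it first reaches $m$ distinct candidates, and put $\gamma=(j+1)/(j+1-k)$. We show that
$$T_m\ge\frac{m}{\gamma w_d}A_j.\tag{5}$$
Averaging (5) over $m=1,\dots,w_d$ proves the theorem. We may assume that $T_m$ is finite.

Each expansion creates a new *copy* of a node. Its parent is the copy, or the root, from which it was generated. Let $F$ be the forest formed by the first copies of the $m$ candidates and their non-root ancestors. Let $x_t$ count its copies at depth $t$. All leaves of $F$ have depth $d$, and a copy at depth $t$ is above at most $w_d/w_t$ of them. Hence
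$$x_1\le\dots\le x_d,\qquad \sum_tx_t\le T_m,\qquad x_t\ge mw_t/w_d.$$

*Strahler numbers.* Give each leaf of $F$ the number 1. Give every other copy the maximum of its children's numbers, plus 1 if that maximum occurs at least twice. We claim that if $v$ has number $\sigma$, then at some time $\sigma$ copies in its subtree are held simultaneously.

By induction, it suffices to treat the case in which two children $v_1,v_2$ have number $\sigma-1$. Let $\tau_1\le\tau_2$ be the corresponding times. Take a copy in the subtree of $v_2$ that is held at time $\tau_2$. On the path from $v$ to this copy, take the deepest copy created by time $\tau_1$. It is still held at time $\tau_1$, because it is either held at time $\tau_2$ or extended after time $\tau_1$. It lies outside the subtree of $v_1$, which proves the claim. All numbers are therefore at most $k$.

*Turns.* Say that a leaf *turns* at depth $t$ if $t=d$, or if the number drops between depths $t$ and $t+1$ on its path. Each leaf turns at most $k$ times. A copy has at most one child with its own number. So for $t\le t'<d$, at most
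$$x_t\,w_d/w_{t'+1}\tag{6}$$
leaves have no turn at any of the depths $t,\dots,t'$.

*The staircase.* Put $t_0=0$. While $t_{i-1}<d$, let $t_i$ be the largest $t\le d$ with
$$w_t\le\gamma\,\frac{w_d}m\,x_{t_{i-1}+1}.$$
The lower bound on $x_t$ ensures that $t_i>t_{i-1}$. If $t_i<d$, then (6) and the maximality of $t_i$ show that fewer than $m/\gamma$ leaves have no turn in $(t_{i-1},t_i]$. In the last block, every leaf turns.

With $r$ blocks, the average number of turns thus exceeds $r(1-1/\gamma)=rk/(j+1)$. Hence $r\le j$. Since $(x_t)$ is nondecreasing,
$$A_j\le\sum_i(t_i-t_{i-1})w_{t_i}\le\gamma\frac{w_d}m\sum_tx_t\le\gamma\frac{w_d}mT_m,$$
which is (5). ∎

We can now determine how much memory the slenderness bound requires.

**Theorem 7.**

*(a) For fixed $k$ and $c\to\infty$, the optimal worst-case expected time with $k$ registers, over two-action problems with a target of slenderness at most $c$, is $\Theta(c^{1+1/k})$.*

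*(b) Let $\rho\ge1$. If an algorithm with $k$ registers guarantees $\mathbb E[N]\le\rho A_\infty(n)$ on all two-action problems with a single target $n$ of slenderness at most $c$, then $k>\log c/(5\log(16\rho))$.*

*(c) Some deterministic algorithm satisfies $N\le eA_\infty(n)+3d(n)$ for every policy and target $n$, and uses $O(\log(2A_\infty(n)))$ registers.*

*Proof.* For the upper bound in (a), note that $1\le w_t\le c$ along the path to the target. Divide this range into $k$ intervals of ratio $c^{1/k}$, and use one step for each. Then $A_k\le c^{1/k}A_\infty$, and Theorem 5 applies.

For the lower bounds, let $q\ge2$ be a power of two and let $p\ge1$. Build a sequence $(w_t)$ with plateaus $i=0,\dots,p$, where plateau $i$ has value $q^i$ and length $q^{p-i}$. Between plateaus, the value doubles at each depth. The symmetric tree has two actions, and
$$A_\infty\le(p+2)q^p.$$
Mark the first depth of each plateau. In a staircase with at most $j$ steps, at least $p-j+1$ pairs of consecutive marks lie in a common step. For each such pair, the earlier plateau contributes area at least $q^{p+1}$. Hence
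$$A_j\ge(p-j+1)q^{p+1}.$$

For (a), take $p=j=k$ and the largest $q$ with $(k+2)q^k\le c$. Theorem 6 gives $\mathbb E[N]\ge q^{k+1}/(2k+2)$.

For (b), take $p=4k$, $j=2k$ and $8\rho<q\le16\rho$. Theorem 6 gives
$$\mathbb E[N]\ge(2k+1)q^{p+1}/4\ge qA_\infty/8>\rho A_\infty.$$
The candidates must therefore have slenderness greater than $c$. So $c<(4k+2)q^{4k}\le(16\rho)^{5k}$.

For (c), use the measures $\mu_j$ of SpiralTS$(1,0)$, but call $n$ open if $\sum_t1/\mu_j(n_t)\le1$. In each lap, traverse the open nodes depth-first from left to right. Hold only the current node and those ancestors that still have an unvisited open child.

Let $J$ be the first lap in which the target $n$ is open, and write $l=l(n)$ and $d=d(n)$. Lemma 1 gives $N\le d+e^{J-1+l}$. If $J=0$ this suffices. Otherwise, each $I(n_t)$ ends after $l$, so
$$\mu_{J-1}(n_t)\ge e^{J-2+l}\bigl(1-e^{-\pi(n_t)}\bigr).$$
Since $n$ is not open in lap $J-1$, inequality (1) gives
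$$e^{J-1+l}<e\sum_t\frac1{1-e^{-\pi(n_t)}}\le e\left(A_\infty(n)+\frac{7d}{12}\right).$$
This proves the time bound and shows that $J=O(\log(2A_\infty(n)))$.

An open node in lap $j$ has probability at least $e^{-j}$. At each held ancestor, the path takes a child that is not the rightmost, and so has conditional probability at most $1/2$. Thus $1+j/\ln2$ registers suffice for lap $j$. ∎

Since $A_\infty\le d/\pi$, Theorem 3 also applies to slenderness guarantees. No deterministic algorithm with $o(t/\log t)$ stored states can lower the coefficient $e$ in (c).

## 5 Sampling with few bits: the return of the logarithm

SpiralTS carries a pointer from one trajectory to the next. We now restrict this information too.

A *trajectory algorithm with $M$ values* has one register and runs nonempty trajectories from the root. Within a trajectory, it sees the policy along its path and may use unlimited computation and fresh random bits. Between trajectories it retains only one of $M$ values, and it has no separate clock.

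Let $V(c,M)$ be the optimal worst-case expected time of such algorithms on two-action problems that have a target with $d/\pi\le c$. The algorithm may depend on $c$ and $M$.

**Theorem 8.** *For all $c\ge2$ and $M\ge1$, with absolute implied constants,*
$$V(c,M)=\Theta\!\left(c\,\log\!\left(2+\frac c{M\log c}\right)\right).$$
*The lower bound holds with a single target.*

The proof is in Appendix A. The hard instance is a broom in which each chain branches at its own random depth. The algorithm can adapt how often it uses each memory value, but this gives it only $M$ degrees of freedom. These are too few to fit the branching depths of most chains.

Thus $\log_2c-\log_2\log_2c-O(1)$ bits are necessary and sufficient for time $O(c)$. With $(1-\varepsilon)\log_2c$ bits, the time has the same order as with no memory at all.

## 6 Strengths and weaknesses of small-memory search

For a single solution, SpiralTS removes the logarithm from the bound of LubyTS without storing more states. It does not exploit the total probability of many solutions. Alternating its expansions with those of LubyTS gives both guarantees, using two registers and losing a factor 2.

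Our results compare guarantees, and LevinTS may run well below its bound on a particular problem. It can also perform state cuts, which our algorithms do not. The lower bounds rely on forward-only simulation: if actions can be undone, one register suffices for a depth-first traversal.

Theorems 5 and 6 leave one gap. On every symmetric tree, the optimal time with $k$ registers lies between $A_{2k}/4$ and $12A_{\lceil k/2\rceil}$. In terms of $A_k$ itself, we determine it only within a factor $8(k+1)^2$.

## 7 Conclusions and future works

In the forward-simulation model, the bound $d/\pi$ needs almost no memory: one state achieves it within the optimal deterministic factor $e$. Improving it does need memory. A smaller coefficient is impossible with $o(t/\log t)$ states, and the slenderness bound takes logarithmically many. Restricting the bits kept between trajectories brings back the logarithm of sampling, even for a single solution.

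It remains open whether $A_k$ describes $k$ registers up to an absolute constant, and how the coefficient varies when about $t/\log t$ states are stored. It would also be interesting to train policies on $A_k$ when the number of available snapshots is known.

## Appendix A: Proof of Theorem 8

**Lower bound.** Put $Q=c/(M\log_2c)$. A single chain with a target at depth $\lfloor c\rfloor$ gives $V\ge c/2$. We may therefore assume that $Q$ exceeds a large absolute constant.

Let $H=\lceil\log_2c\rceil$ and $L=\lfloor\frac12\log_2Q\rfloor$. Let $K=2^h$ be the largest power of two with $2KH2^L\le c$. Then
$$KH2^L>c/4,\qquad K/M\ge2^L/8,\qquad h+L\le H.\tag{7}$$
For $1\le\sigma\le L$, put $D_\sigma=2^\sigma H$ and $F_\sigma=2^{L-\sigma}$.

A vector $(\sigma_1,\dots,\sigma_K)$ specifies a modified broom. At depth $D_{\sigma_i}$, chain $i$ starts a uniform binary tree with $F_{\sigma_i}$ leaves, which we call candidates. Every candidate satisfies $d/\pi\le2D_{\sigma_i}KF_{\sigma_i}\le c$. The target is a uniform candidate on a uniform chain.

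Fix an algorithm with finite worst-case expected time, and let $T$ be eight times that time. Let $x_v(i,\sigma)$ be the probability that a trajectory started with memory value $v$ reaches depth $D_\sigma$ of chain $i$ in the *unmodified* broom, without a target. In a modified broom this probability is the same whenever $\sigma\le\sigma_i$, because the trajectory sees the same policy on the way.

For $\nu\in\mathbb R^M$, define
$$E_\nu:=\Bigl\{(i,\sigma):\ \sum_v\nu_v\,x_v(i,\sigma)\ge F_\sigma/2\Bigr\}.$$
This family of sets depends only on the algorithm. Its members are cut by halfspaces from $KL$ points of $\mathbb R^M$, so its VC dimension is at most $M+1\le2M$. A family of VC dimension at most $D$ on $m\ge D$ points has at most $(em/D)^D$ members [Sauer, 1972]. By (7), our family has at most
$$(eKL/(2M))^{2M}=e^{o(K)}$$
members as $Q\to\infty$.

Choose the $\sigma_i$ independently and uniformly. By Hoeffding's inequality, a fixed set of fewer than $5KL/8$ pairs contains at least $3K/4$ of the pairs $(i,\sigma_i)$ with probability at most $e^{-K/32}$. By symmetry, $\sum_i\sigma_i\ge KL/2$ with probability at least $1/2$. A union bound therefore gives a vector with both of the following properties:

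- (i) $\sum_i\sigma_i\ge KL/2$;
- (ii) every $E_\nu$ that contains at least $3K/4$ of the pairs $(i,\sigma_i)$ has at least $5KL/8$ elements.

Run the algorithm on this modified broom without a target, and consider the trajectories that start before $T$ expansions have been made. Let $\nu_v$ be the expected number of them that start with value $v$. Whether a trajectory is counted is decided before it starts. So for $\sigma\le\sigma_i$, the expected number that reach depth $D_\sigma$ on chain $i$ is
$$X(i,\sigma)=\sum_v\nu_v\,x_v(i,\sigma).$$

Each trajectory reaches at most one candidate. By Markov's inequality, the target is found within $T$ expansions with probability at least $7/8$. Hence
$$\frac78\le\frac1K\sum_i\min\Bigl\{1,\frac{X(i,\sigma_i)}{F_{\sigma_i}}\Bigr\}.$$
It follows that $E_\nu$ contains at least $3K/4$ of the pairs $(i,\sigma_i)$. By (i) and (ii), it contains at least $KL/8$ pairs with $\sigma\le\sigma_i$.

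Each such pair accounts for at least $(F_\sigma/2)(D_\sigma/2)=H2^L/4$ expected expansions on chain $i$, at depths in $(D_\sigma/2,D_\sigma]$. These segments are disjoint, and their depths are at most $c$. The counted trajectories make at most $T+c$ expansions at such depths, since all but the last finish before time $T$. Therefore
$$T+c\ge\frac{KLH2^L}{32}>\frac{cL}{128},$$
and $V=\Omega(c\log Q)$.

**Upper bound.** If $M\le2$, repeatedly sample from the policy with a random depth limit, which is at least $t$ with probability $1/t$ for $t\le c$, and never exceeds $c$. This is a truncated form of a restart rule of Ashur and Har-Peled [2025]. Each trajectory succeeds with probability at least $1/c$ and has expected length at most $1+\ln c$, which suffices.

For $M\ge3$, put
$$D=\lceil\tfrac12\log_2c\rceil,\qquad m=\min\{\lfloor(M-1)/2\rfloor,\lfloor c/D\rfloor\},\qquad R=\frac c{mD}\ge1.$$
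To *repeat at rate $r$* means to run independent trials, stopping after each with probability $1/(r+1)$. This needs no counter and takes $r+1$ trials on average. If each trial succeeds with probability $p$, then all fail with probability at most $1/(1+rp)$.

Let the target $n$ have depth $d$ and probability $\pi\ge d/c$. The algorithm cycles through three stages.

1. Repeat at rate $2^D$ a trajectory of $D$ uniformly random actions. This uses one memory value and has expected cost $O(D2^D)=O(c)$. If $d\le D$, it succeeds with probability at least $1/2$.

2. For each cell $J_i=[i/m,(i+1)/m)$ in turn, repeat the following at rate $R$. Draw $u$ uniformly in $J_i$, and follow the nodes whose intervals contain $u$, up to a random depth limit. The limit is at least $t$ with probability $\min\{1,D/t\}$ for $t\le c/m$, and never exceeds $c/m$. This uses $m$ values and has expected cost at most
$$m(R+1)D(1+\ln R)\le2c(1+\ln R).$$
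If $D<d\le c/m$, a trial in cell $i$ succeeds with probability at least $p_i=m\,|I(n)\cap J_i|\,D/d$. Since $R\sum_ip_i=c\pi/d\ge1$, the stage fails with probability at most $\prod_i(1+Rp_i)^{-1}\le1/2$.

3. Run one lap of the traversal in Section 3, calling a node open if its cost is at most $c$ and its probability is at least $1/m$. If no child of the root is open, take one arbitrary action instead. The lap costs at most $c$. If $d>c/m$, then $\pi>1/m$, so the lap finds $n$.

   The pointer $l(v)$ can be replaced by $\lceil m\,l(v)\rceil/m$. Indeed, this point lies in $I(v)$, and the interval of every open descendant of $v$ ends after it. So this stage uses $m$ values.

A cycle uses $2m+1\le M$ values, succeeds with probability at least $1/2$, and has expected cost $O(c(1+\ln R))$. The cycles are independent, and $R=O(1+c/(M\log c))$. This proves the upper bound. ∎
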